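# The Price of Long Second-Moment Memory in Clipped Adam under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang (2026) showed that vector-form Adam with clipped increments finds a $(\rho,\epsilon)$-stationary point of a nonsmooth nonconvex function at the optimal rate when the gradient noise has only a bounded $p$-th moment, $p\in(1,2]$. That analysis allows $\beta_1\le\beta_2$ and a small fixed stabilizer, but it treats the ratio $C=(1-\beta_1)/(1-\beta_2)$ as a constant. We determine how the complexity depends on this ratio. With $\beta_1$, the learning rate and the clipping radius all tuned optimally, it is
$$
T=\Theta\Big(\Delta\rho^{1/2}\,\sigma^{\frac{p}{p-1}}\,\epsilon^{-(\frac{p}{p-1}+\frac32)}\cdot\min\big\{C,\ \Delta\rho^{1/2}\epsilon^{-3/2}\big\}^{\frac{2-p}{3p-2}}\Big).
$$
Under bounded variance the ratio is therefore free. For every $p<2$, the optimal rate is attained if and only if $1-\beta_1$ and $1-\beta_2$ have the same order. Moreover, if $1-\beta_2\le(1-\beta_1)^{2p/(2-p)}$, the worst-case error of long runs stays of order $\sigma$ for every learning rate and clipping radius. The lower bound rests on a Lipschitz function that Adam climbs along a zigzag path, however tightly its increments are clipped.

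## 1 Introduction

Adam (Kingma and Ba, 2015) keeps two moving averages, with decay factors $\beta_1$ and $\beta_2$. Much of its theory favors taking $\beta_2$ very close to one, often $\beta_2=1-1/T$ (Défossez et al., 2022; Zhang et al., 2022). In language-model training, where gradient noise is reported to be heavy-tailed, the choice $\beta_1=\beta_2$ performs well (Orvieto and Gower, 2025).

For nonsmooth nonconvex objectives, Adam is analyzed through the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024), in which it is a Follow-the-Regularized-Leader (FTRL) method (Ahn et al., 2024). Pang (2026) carried this analysis to heavy-tailed noise. With increments clipped to a radius $D$, Adam then needs
$$
O\big(\Delta\rho^{1/2}(G+\sigma)^{\frac p{p-1}}\epsilon^{-(\frac p{p-1}+\frac32)}\big)
$$
iterations, which has the optimal exponent.

Two features of that result stand out. It imposes no equation such as $\beta_2=\beta_1^2$, and it lets the stabilizer in the denominator be a small constant. However, its accuracy guarantee carries a factor of order $C^{1/2+1/p}$, where $C=(1-\beta_1)/(1-\beta_2)$. This ratio is $100$ at Adam's default parameters. One might expect the factor to be removable, since clipping already bounds every increment. This leads to the question studied here:

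*Once its increments are clipped, does Adam still need its two decay factors to be coupled?*

**Our contributions.** The answer is yes exactly when $p<2$.

- **A sharp condition for reaching a given accuracy.** We give one inequality between the two memory lengths, the stabilizer and $\epsilon$. It is necessary for every learning rate, clipping radius and horizon (Theorem 6.1), and it is sufficient up to constants (Theorem 6.2).
- **The exact price of decoupling.** With a small stabilizer, a ratio $C$ multiplies the complexity by $C^{(2-p)/(3p-2)}$, until the second-moment memory reaches the horizon (Theorem 6.3). The upper bound improves Pang's dependence on $C$ for every $p$ and removes it at $p=2$.
- **An error floor that rises with $\beta_2$.** For fixed $\beta_1\le\beta_2$, we find the limiting worst-case error up to constants (Corollary 6.4).
- **A climbing construction that survives clipping.** We realize the instability of an under-regularized FTRL learner with a single objective and a memoryless oracle (Proposition 5.2).

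## 2 Related Work

**Adam under heavy-tailed noise.** Counterexamples based on rare large gradients go back to Reddi et al. (2018). Yu et al. (2026) and Kim (2026) showed that a large gradient stored in the denominator slows later progress.

The closest lower bound is due to Jin et al. (2026). They found sharp rates for unclipped Adam on smooth functions, with fixed $\beta_1$ and $\beta_2=1-1/T$. Their hard instances first move the iterate uphill, and then slow its descent using symmetric shocks of many sizes. Jiang (2027) used a related plan for AdaGrad-Norm. Our construction has the same two stages, and Lemma 4.2 and Proposition 5.1 are versions of their slowdown argument.

The ascent needs a different mechanism here. Their rates do not hold for clipped Adam with tuned $\beta_1$, which converges for every $p>1$. Our ascent covers every momentum length and clipping radius, and it matches an upper bound.

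**Online-to-nonconvex conversion.** Ahn and Cutkosky (2024) proved optimal rates for clipped Adam with $\beta_2=\beta_1^2$ under bounded variance. Xie et al. (2026) relaxed this relation for bounded stochastic gradients, without bias correction. Liu (2025) obtained the optimal heavy-tailed rate with other online learners. Liu (2026) and Pang (2026) analyzed Adam with bias correction under heavy tails. These guarantees for Adam are upper bounds, and they leave open whether $\beta_2$ can be too large once the increments are clipped.

## 3 Preliminaries

We use the setting of Pang (2026). Fix $p\in(1,2]$ and $\rho>0$. All runs start at $x_0=0$.

**Assumption 3.1.** An instance in $\mathcal I(\Delta,G,\sigma)$ consists of a function $F:\mathbb R^d\to\mathbb R$, in any dimension $d$, and an oracle such that:

- $F$ is differentiable and $G$-Lipschitz, and $F(0)-\inf F\le\Delta$.
- At a query $x$, the oracle uses fresh randomness to return $g$ with $\mathbb E g=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$.

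**Definition 3.2.** A point $x$ is $(\rho,\epsilon)$-stationary if $\|\nabla F(x)\|^{[\rho]}\le\epsilon$, where
$$
\|\nabla F(x)\|^{[\rho]}=\inf_{y:\ \mathbb Ey=x}\big\{\|\mathbb E\nabla F(y)\|+\rho\,\mathbb E\|y-x\|^2\big\}.
$$

**Lemma 3.3.** Let $F$ be $L$-Lipschitz and $w$ a unit vector. Suppose $\langle\nabla F,w\rangle\ge\epsilon$ on the ball of radius $r$ about $x$, and $\rho r^2\ge2L$. Then $\|\nabla F(x)\|^{[\rho]}\ge\epsilon$.

*Proof.* Since $\epsilon\le L$, we have $\langle\nabla F(y),w\rangle+\rho\|y-x\|^2\ge\epsilon$ for every $y$. Take expectations. ∎

We use two classical results.

- A real $L$-Lipschitz function on any subset of $\mathbb R^d$ extends to an $L$-Lipschitz function on $\mathbb R^d$ with the same infimum and supremum (McShane, 1934).
- Martingale differences $\xi_s$ in $\mathbb R^d$ satisfy $\mathbb E\|\sum_s\xi_s\|^p\le2\sum_s\mathbb E\|\xi_s\|^p$ (von Bahr and Esseen, 1965; Pinelis, 2015).

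To *mollify at radius $r$* means to convolve with a smooth probability density supported in the ball of radius $r$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $p$.

## 4 Algorithm: Clipped Adam

Write $W_t(\beta)=\sum_{k=0}^{t-1}\beta^k$. A *tuning* consists of $T\in\mathbb N$, $0<\beta_1\le\beta_2<1$, a learning rate $\eta>0$, a radius $D\in(0,\infty]$ and a stabilizer $\lambda\ge0$. The choice $D=\infty$ gives plain Adam.

**Algorithm 1.** Set $z_1=0$. For $t=1,\dots,T$:

1. Draw $\kappa_t\sim\mathrm{Exp}(1)$, set $x_t=x_{t-1}+\kappa_tz_t$, and query $g_t$ at $x_t$.
2. Form
$$
M_t=\sum_{s\le t}\beta_1^{t-s}g_s,\qquad m_t=\frac{M_t}{W_t(\beta_1)},\qquad v_t=\frac{\sum_{s\le t}\beta_2^{t-s}\|g_s\|^2}{W_t(\beta_2)}.
$$
3. Set $z_{t+1}=-\mathrm{clip}_D\big(\eta m_t/(\sqrt{v_t}+\lambda)\big)$. Here $\mathrm{clip}_D$ is the projection onto the ball of radius $D$, and $0/0=0$.

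The output is $\bar x_\tau$, where $\bar x_t=W_t(\beta_1)^{-1}\sum_{s=1}^t\beta_1^{t-s}x_s$. The index $\tau$ is independent of the run, with
$$
\mathbb P(\tau=t)=\frac{1-\beta_1^t}{T}\quad(t<T),\qquad \mathbb P(\tau=T)=\frac{1-\beta_1^T}{(1-\beta_1)T}.
$$
These probabilities are nondecreasing in $t$. The error is $\mathrm{Err}=\mathbb E\|\nabla F(\bar x_\tau)\|^{[\rho]}$.

**Notation.**

- The memory lengths are $N_i=1/(1-\beta_i)$, so $C=N_2/N_1$. Their effective values are $N=\min\{N_1,T\}$ and $H=\min\{N_2,T\}$.
- The tail exponent is $a=\frac1p-\frac12\in[0,\frac12)$. Note that $\frac a{1-a}=\frac{2-p}{3p-2}$.
- For an accuracy $\epsilon$, put
$$
n=(\sigma/\epsilon)^{\frac p{p-1}},\qquad \delta=\sqrt{\epsilon/\rho},\qquad K=\frac{\Delta}{\epsilon\delta},\qquad Q=\frac{\lambda+\sigma H^a}{\lambda+\sigma n^a}.
$$

The optimal complexity is $Kn$, and $\sigma n^a=\epsilon\sqrt n$. We repeatedly use the following bounds, valid for $k\le t$:
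$$
\tfrac12\min\{t,\tfrac1{1-\beta}\}\le W_t(\beta)\le\min\{t,\tfrac1{1-\beta}\},\qquad \frac{W_k(\beta)}{W_t(\beta)}\ge\frac kt,\qquad \beta^k\ge1-k(1-\beta).
$$

The next two lemmas show that noise contributes at most order $\sigma H^a$ to the denominator, and that it can contribute this much. Their proofs are in Appendix A.

**Lemma 4.1.** Martingale differences with $\mathbb E\|\xi_s\|^p\le\sigma^p$ satisfy $\mathbb E\|\sum_{s\le t}\beta^{t-s}\xi_s\|\le2\sigma W_t(\beta)^{1/p}$. On $\mathcal I(\Delta,G,\sigma)$, we have $\mathbb E\sqrt{v_t}\le G+2\sigma H^a$.

**Lemma 4.2.** For each $S>0$ there is a symmetric real random variable $Y$ with $(\mathbb E|Y|^p)^{1/p}\lesssim SH^{-a}$ and $\mathbb EY^2\lesssim S^2$ that has the following property. For independent copies $Y_s$ and any $1\le t_0\le T$,
$$
\sum_{t=t_0}^T\mathbb E\,\underline v_t^{-1/2}\lesssim\frac TS,\qquad\text{where }\ \underline v_t=\frac1H\sum_{s=t_0}^t\beta_2^{t-s}Y_s^2 .
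$$

Note that $v_t\ge\underline v_t$ whenever $\|g_s\|\ge|Y_s|$ for $t_0\le s\le t$.

## 5 Hard Instances

Let $c_0$ be a sufficiently large constant depending only on $p$. In this section we assume $\epsilon\le\sigma$ and $K\ge c_0$, and hidden constants do not depend on $c_0$.

A tuning is *defeated* if $\mathrm{Err}\ge\epsilon/c_0$ on some instance in $\mathcal I(\Delta,c_0\epsilon,c_0\sigma)$. We give three ways to defeat a tuning. The proofs of Propositions 5.1 and 5.3 are in Appendix B.

### 5.1 Slow descent

**Proposition 5.1.** A tuning that is not defeated satisfies $T\ge16$ and
$$
T\min\Big\{D,\ \frac{\eta\epsilon}{\sigma H^a+\lambda}\Big\}\gtrsim K\delta .
$$

### 5.2 Climbing along a zigzag

**Proposition 5.2.** Every tuning with $N\le n\max\{1,Q\}$ is defeated.

Seen from afar, the objective is a hill in the first coordinate. On the way up, rare gradients reverse the sideways component of the momentum and preserve its forward component. A uniformly tiny corrugation makes these gradients unbiased. Past the summit, rarer and larger noise inflates the denominator, and the iterate cannot finish its descent.

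The corrugation is in the spirit of Alberti's (1991) Lusin-type theorem for gradients. As in Arjevani et al. (2023), we also use new coordinates that are revealed with small probability.

*Proof.* We may assume the conclusions of Proposition 5.1. Put $\nu=\min\{n,N\}\ge1$ and $\sigma_*=\epsilon\nu^{1-1/p}\le\sigma$. Let $S=\epsilon\sqrt N$ if $N\le n$, and $S=\sigma H^a$ otherwise. From $\nu\le H$ and the hypothesis, in both cases
$$
\epsilon\sqrt\nu\le S\le\sigma_*H^a\le\epsilon\sqrt H,\qquad \frac N\nu(\epsilon\sqrt\nu+\lambda)\le S+\lambda. \tag{1}
$$
Set
$$
u=\min\Big\{D,\frac{\eta\epsilon}{S+\lambda}\Big\},\qquad X=\frac{\theta Tu}{512A}.
$$
Proposition 5.1 gives $Tu\gtrsim K\delta$. We will choose a small constant $\theta$, then a large constant $A\ge4$, and finally a tiny length $\omega>0$. Hidden constants below do not depend on these three numbers.

**Part 1. The objective.** Write $x=(x^{(1)},x^{(2)},\ell_1,\dots,\ell_{2T})$, with unit vectors $e_1,e_2,e'_1,\dots,e'_{2T}$. We call the $\ell_k$ *labels*. Put $B=\epsilon\nu$ and $P_0=0$, and define
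$$
d_j=e_1+(-1)^jAe_2,\qquad P_j=-Bd_j\qquad(j\ge1),
$$
$$
\gamma_j=(1-\beta_1)P_j+\nu^{-1}(P_{j+1}-P_j)\qquad(j\ge0).
$$
Since $\nu\le N_1$, for every $j\ge1$ we have
$$
b:=\langle\gamma_j,d_j\rangle=2A^2\epsilon-(1+A^2)\epsilon\nu/N_1\in[(A^2-1)\epsilon,\ 2A^2\epsilon].
$$
Let $q_j=\gamma_j-be_1$ and $L=3A^2\epsilon$. Then $\|q_j\|\le L$ for all $j\ge0$, and
$$
\langle q_j,d_j\rangle=0\qquad(j\ge1). \tag{2}
$$

The hill is
$$
f(s)=\max\big\{-b\omega,\ \min\{bs,\ bX-\epsilon(s-X)\}\big\}.
$$
Let $\varphi$ be the continuous $8$-periodic function with $\varphi(s)=s$ on $[-3,3]$ and slope $-3$ on $[3,5]$. For $0\le k\le2T$, put
$$
\psi_k(x)=\frac{\langle q_{\lceil k/2\rceil},x\rangle}{L\omega}+4k,
$$
$$
\Omega_k=\{x:\ x^{(1)}\le X-2\omega,\ \ |\ell_k|\ge3\omega,\ \ |\ell_i|\le\omega\text{ for all }i>k\}.
$$
Conditions on $\ell_k$ are omitted when $k=0$.

Define $\chi=L\omega\,\varphi(\psi_k)$ on $\Omega_k$, and $\chi=0$ on $\{x^{(1)}\ge X\}$. These sets are at mutual distance at least $2\omega$, and $|\chi|\le3L\omega$. Hence $\chi$ is $3L$-Lipschitz on their union. Extend it by McShane's theorem, and let $F$ be $f(x^{(1)})+\chi(x)$ mollified at radius $\omega/2$.

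Then $F$ is smooth and $11A^2\epsilon$-Lipschitz. Also $F(0)-\inf F\le8L\omega\le\Delta$ for small $\omega$.

Let $k(x)$ be the index of the last nonzero label of $x$, or $0$ if there is none. Put $j(x)=\lceil k(x)/2\rceil$. In each of the following cases, the function being mollified is affine on the $\omega$-ball about $x$.

- **(a)** If $0\le x^{(1)}\le X-3\omega$, $|\ell_{k(x)}|\ge4\omega$ and $\psi_{k(x)}(x)\in[-2,2]+8\mathbb Z$, then $\nabla F(x)=\gamma_{j(x)}$.
- **(b)** If $X+\omega\le x^{(1)}\le A^2X-\omega$, then $\nabla F(x)=-\epsilon e_1$.

**Part 2. The oracle and the ideal run.** The oracle returns $\nabla F(x)+\xi$. If $x^{(1)}\ge X$, then $\xi=Ye_2$, with $Y$ from Lemma 4.2.

If $x^{(1)}<X$, let $j=j(x)$. Take $\xi=0$ if $j=T$. For $j<T$, take
$$
\xi=(I-\nu^{-1})(P_{j+1}-P_j)+I\zeta BT^{-1/2}e'_{k'} .
$$
Here $I$ is Bernoulli$(1/\nu)$ and $\zeta$ is an independent uniform sign. The index $k'$ is the first element of $\{2j+1,2j+2\}$ with $\psi_{k'}(x)\in[-2,2]+8\mathbb Z$. It exists because the two values of $\psi_{k'}(x)$ differ by $4$.

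The noise is centered. By (1) and $\mathbb E|I-\nu^{-1}|^p\le2/\nu$, it satisfies $(\mathbb E\|\xi\|^p)^{1/p}\lesssim A\sigma_*$.

Draw all the variables $\kappa_t,I_t,\zeta_t,Y_t$ independently in advance. The *ideal run* uses these variables, but replaces $\nabla F(x)$ by $\gamma_{j(x)}$ when $x^{(1)}<X$, and by $-\epsilon e_1$ otherwise. Let $t_0$ be its first time with $x_t^{(1)}\ge X$. This time is independent of the $Y_t$.

Call a round $t<t_0$ with $I_t=1$ a *turn*. Before $t_0$, the planar part of $g_t$ is $(1-\beta_1)P_j+I_t(P_{j+1}-P_j)$. Induction gives the following facts, almost surely.

- After $j$ turns, the planar part of the momentum sum $M_t$ is exactly $P_j$, and the next query has $j(x)=j$. For $j\ge1$, the planar motion is along $d_j$.
- Each label receives at most one nonzero gradient. Once it becomes nonzero, it stays nonzero.
- By (2), $\psi_{k'}$ stays at its value at the turning point until the next turn.

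In particular, $x_t^{(1)}$ is nondecreasing, both before and after $t_0$.

The length $\omega$ affects only which label of each pair is used. It does not affect the planar trajectory or the magnitude of the current label. Almost surely no iterate has $x_t^{(1)}=X$. Hence, with probability tending to one as $\omega\to0$, every ideal iterate with $x_t^{(1)}\le(A^2-1)X$ satisfies (a) or (b).

On this event, the true and ideal runs coincide whenever the ideal run has $x_T^{(1)}\le(A^2-1)X$. It therefore suffices to study the ideal run.

**Part 3. The output passes the summit.** The first turn $t_1$ is geometric with parameter $1/\nu$. It lies in $[\lceil\nu/64\rceil,\lceil\nu/32\rceil]$ with probability at least $1/128$. Condition on any such value. Then $t_1\le T/8$, and $W_t(\beta_i)\ge\nu/128$ for $t\ge t_1$ and $i=1,2$.

For $t\ge t_1$, the forward speed $w_t=z_{t+1}^{(1)}$ is positive, and
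$$
\frac1{w_t}=\frac1{|m_t^{(1)}|}\max\Big\{\frac{\|m_t\|}D,\ \frac{\sqrt{v_t}+\lambda}\eta\Big\}.
$$
Before $t_0$ we have $\|g_s\|\lesssim A\epsilon+ABI_s$. These rounds contribute to $\mathbb Ev_t$ at most a constant times
$$
A^2\big(\epsilon^2+B^2/\nu+B^2/W_t(\beta_2)\big)\lesssim A^2\epsilon^2\nu .
$$
The rounds from $t_0$ on contribute $\lesssim S^2$.

For $t_1\le t<t_0$, we have $|m_t^{(1)}|=B/W_t(\beta_1)\ge\epsilon\nu/N$. The label part of $M_t$ has norm at most $B$, so $\|m_t\|\le(A+2)|m_t^{(1)}|$. By (1),
$$
\mathbb E\Big[\frac{\mathbf 1\{t<t_0\}}{w_t}\Big]\lesssim\frac AD+\frac{AN(\epsilon\sqrt\nu+\lambda)}{\eta\epsilon\nu}\lesssim\frac Au. \tag{3}
$$

If $t_0\le t-T/8$, the rounds from $t_0$ on have weight at least $1/8$ in $m_t$. Hence $|m_t^{(1)}|\ge\epsilon/8$. Lemma 4.1 gives $\mathbb E\|m_t\|\lesssim A\epsilon+\sigma_*\nu^{1/p-1}\lesssim A\epsilon$. Therefore
$$
\mathbb E\Big[\frac{\mathbf 1\{t_0\le t-T/8\}}{w_t}\Big]\lesssim\frac AD+\frac{AS+\lambda}{\eta\epsilon}\lesssim\frac Au. \tag{4}
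$$

Let $J_1$ and $J_2$ be the sets of integers in $[T/8,T/4]$ and $[T/2,5T/8]$. Each has at least $T/16$ elements.

- Call $t\in J_1$ *slow* if $t<t_0$ and $\kappa_{t+1}w_t\le\theta u/A$.
- Call $t\in J_2$ *slow* if $t_0\le3T/8$ and $\kappa_{t+1}w_t\le\theta u/A$.

A slow round has $\kappa_{t+1}\le\sqrt\theta$ or $w_t\le\sqrt\theta\,u/A$. By (3), (4) and Markov's inequality, each round is slow with probability $\lesssim\sqrt\theta$. Using Markov's inequality again, fix $\theta$ so that, with probability at least $0.9$, at most half of each $J_i$ is slow.

Any $T/32$ forward steps of length at least $\theta u/A$ cover a distance of $16X$. On the event just described, the rounds in $J_1$ therefore force $t_0\le3T/8$. The rounds in $J_2$ then give $x_t^{(1)}\ge16X$ for all $t\ge3T/4$.

For $t\ge7T/8$, these iterates have weight at least $1/8$ in $\bar x_t$. Thus
$$
\bar x_t^{(1)}\ge2X\qquad\text{for all }t\ge7T/8. \tag{5}
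$$

**Part 4. The descent does not finish.** For $t\ge t_1$, we have $|m_t^{(1)}|\le B/W_t(\beta_1)+\epsilon\lesssim\epsilon$. So for $t\ge t_0$,
$$
w_t\lesssim\min\{D,\ \eta\epsilon/\lambda,\ \eta\epsilon\,\underline v_t^{-1/2}\}.
$$
By Lemma 4.2, applied conditionally on $t_0$, the expected forward distance traveled after $t_0$ is $\lesssim Tu$.

It remains to bound the overshoot at $t_0$. Jensen's inequality and $\beta_1\le\beta_2$ give $\|m_t\|^2\le Hv_t$. By (1), this yields $w_t\le\eta\sqrt H\le T\eta\epsilon/S$. Together with $w_t\lesssim\min\{D,\eta\epsilon/\lambda\}$, it gives the deterministic bound $w_t\lesssim Tu$. The exponential law is memoryless, so the expected overshoot is also $\lesssim Tu$. Hence
$$
\mathbb E(x_T^{(1)}-X)_+\lesssim Tu=512AX/\theta .
$$
Fix $A$ so large that $x_T^{(1)}\le(A^2-1)X$ with probability at least $0.9$.

Combining this with (5), with conditional probability at least $0.8$ we have
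$$
\bar x_t^{(1)}\in[2X,(A^2-1)X]\qquad\text{for all }t\ge7T/8.
$$
Since $X\gtrsim\theta K\delta/A$, a large $c_0$ ensures $\rho(X/2)^2\ge22A^2\epsilon$. For $\omega<X/2$, statement (b) and Lemma 3.3 then give $\|\nabla F(\bar x_t)\|^{[\rho]}\ge\epsilon$ at these points.

Finally, $\mathbb P(\tau\ge7T/8)\ge1/8$. Removing the conditioning on $t_1$ and taking $\omega$ small gives $\mathrm{Err}\ge\epsilon/2048$ for the true run. ∎

### 5.3 Long momentum forces short steps

Proposition 5.2 can be avoided by increasing $N_1$. The next result shows what this costs. If the steps are not shortened accordingly, the average $\bar x_t$ enters regions that the iterates never visit.

**Proposition 5.3.** Suppose $\lambda\le c_0\sigma$ and $N\ge c_0\log(4T)$. A tuning that is not defeated satisfies $\min\{DN,\ \eta\sqrt N\}\lesssim\delta$.

## 6 Lower Bounds and Optimization Guarantees

### 6.1 The condition for reaching accuracy $\epsilon$

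**Theorem 6.1 (Necessity).** There is $c=c(p)>0$ with the following property. Let $\epsilon\le c\min\{G,\sigma,(\rho\Delta^2)^{1/3}\}$. If a tuning has $\mathrm{Err}\le\epsilon$ on all of $\mathcal I(\Delta,G,\sigma)$, then
$$
N\gtrsim n\max\Big\{1,\ \frac{\lambda+\sigma H^a}{\lambda+\sigma n^a}\Big\}. \tag{6}
$$

*Proof.* Apply Section 5 with $(2c_0\epsilon,\sigma/c_0)$ in place of $(\epsilon,\sigma)$. For small $c$, its standing assumptions hold, and its instances belong to $\mathcal I(\Delta,G,\sigma)$. A defeated tuning would have error at least $2\epsilon$, so the given tuning is not defeated. The substitution changes $n,\delta,K,Q$ only by constant factors. Proposition 5.2 now gives (6). ∎

Neither $\eta$ nor $D$ appears in (6). The same proof applies if the output is the last iterate or a uniformly random iterate.

**Theorem 6.2 (Sufficiency).** Let $\epsilon\le\sigma/2$, $G\le\sigma n^a$, $n\le N_1\le T$ and $D<\infty$. Choose
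$$
\eta=\frac{DN_1(\lambda+\epsilon\sqrt n)}{\epsilon n}.
$$
For every $\beta_2\ge\beta_1$, every $\lambda\ge0$ and every instance in $\mathcal I(\Delta,G,\sigma)$,
$$
\mathrm{Err}\lesssim\epsilon\Big(1+\frac{nQ}{N_1}\Big)+\frac\Delta{DT}+\frac{GN_1}T+\rho D^2N_1^2 .
$$

The proof is in Appendix C. If $N_1\ge n\max\{1,Q\}$, then $D=\delta/N_1$ and $T\ge N_1\max\{1,K,G/\epsilon\}$ give $\mathrm{Err}\lesssim\epsilon$. For $p<2$, the assumption $G\le\sigma n^a$ holds for all small $\epsilon$.

### 6.2 Tight iteration complexity

Let $T^*(\epsilon;C,\lambda)$ be the least horizon of a tuning with ratio $C$ and stabilizer $\lambda$ that has $\mathrm{Err}\le\epsilon$ on all of $\mathcal I(\Delta,G,\sigma)$.

**Theorem 6.3.** Fix $p\in(1,2]$ and $\Delta,G,\sigma,\rho>0$, with $G\le\sigma$ if $p=2$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all $C\ge1$ and all $\lambda\in[0,\sigma]$,
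$$
T^*(\epsilon;C,\lambda)\asymp Kn\,\min\{C,K\}^{\frac{2-p}{3p-2}} .
$$

*Proof.* **Part 1. Upper bound.** Take
$$
N_1=n\min\{C,K\}^{a/(1-a)},\qquad T=\lceil KN_1\rceil,\qquad D=\delta/N_1 .
$$
Then $n\le H\le2N_1\min\{C,K\}$. Hence $Q\le(H/n)^a$ and $nQ/N_1\le2$. For small $\epsilon$ we also have $G/K\le\epsilon$. Theorem 6.2 gives $\mathrm{Err}\lesssim\epsilon$. Rescaling $\epsilon$ by a constant proves the upper bound.

**Part 2. Lower bound.** Consider a tuning that achieves accuracy $\epsilon$. We may assume $T\le K^2n$, since otherwise the bound holds. Because $\lambda\le\sigma\le\sigma n^a$, Theorem 6.1 gives
$$
N\gtrsim n,\qquad N\gtrsim n^{1-a}H^a. \tag{7}
$$
As $K$ and $n$ are powers of $1/\epsilon$, we have $N\ge c_0\log(4T)$ for small $\epsilon$. So Propositions 5.1 and 5.3 both apply, with the substitution used in Theorem 6.1. Proposition 5.3 leaves two cases.

- If $DN\lesssim\delta$, then $T\gtrsim K\delta/D\gtrsim KN$.
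- If $\eta\sqrt N\lesssim\delta$, then $T\gtrsim K\delta\sigma H^a/(\eta\epsilon)\gtrsim K\sqrt N\,n^{1/2-a}H^a$.

By (7), both cases give
$$
T\gtrsim Kn^{1-a}H^a. \tag{8}
$$
If $N_2\ge T$, then $H=T$, and (8) gives $T\gtrsim Kn\,K^{a/(1-a)}$.

If $N_2<T$, then $H=CN$, and (7) gives $H\gtrsim nC^{1/(1-a)}$. Now (8) gives $T\gtrsim Kn\,C^{a/(1-a)}$. ∎

**Discussion of rates.** For $p=2$, every ratio gives the optimal $\epsilon^{-7/2}$. For $p<2$, the rate $Kn$ is attained if and only if $C$ stays bounded as $\epsilon\to0$.

The same proof, with $H=T$, shows that the choice $\beta_2=1-1/T$ has complexity
$$
\Theta\big(nK^{\frac{2p}{3p-2}}\big)=\Theta\big(\epsilon^{-(\frac p{p-1}+\frac{3p}{3p-2})}\big).
$$
At $p=3/2$ the exponent is $4.8$, compared with $4.5$ for $\beta_1=\beta_2$.

### 6.3 Fixed decay factors

**Corollary 6.4.** Let $G=\sigma$, $\lambda\le\sigma$ and $\rho\Delta^2\ge\sigma^3$. Fix $\beta_1\le\beta_2$. For all sufficiently large $T$,
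$$
\inf_{\eta,D}\ \sup_{\mathcal I(\Delta,G,\sigma)}\mathrm{Err}\ \asymp\ \sigma\min\Big\{1,\ \big((1-\beta_1)\,C^{\frac{2-p}{3p-2}}\big)^{\frac{p-1}p}\Big\}.
$$
In particular, this is of order $\sigma$ when $p<2$ and $1-\beta_2\le(1-\beta_1)^{2p/(2-p)}$.

*Proof.* Take $T\ge N_2$ and put $\nu=N_1C^{-a/(1-a)}$, so that $N_1=\nu^{1-a}N_2^a$. Then (6) implies $\nu\gtrsim n$. This fails when $\epsilon$ is a small constant multiple of $\sigma\min\{1,\nu^{-(p-1)/p}\}$, which proves the lower bound.

If $\nu\ge2^{p/(p-1)}$, the upper bound follows from Theorem 6.2 with $n=\nu$, $D=\delta/N_1$ and $T$ large. Otherwise use $\mathrm{Err}\le G$. The final claim is the case $\nu\le1$. ∎

## 7 Conclusion and Discussion

The bounded-ratio hypothesis in Pang's optimal-rate guarantee can be removed at $p=2$, and at no smaller $p$. The obstruction is the range of Adam's denominator. Noise that drives the iterate uphill need only produce a denominator of order $\lambda+\sigma n^a$. Noise that slows a descent can produce one of order $\lambda+\sigma H^a$. A single learning rate has to serve in both situations, and the momentum memory must grow by their ratio $Q$.

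**On the choice of $\beta_2$ and the stabilizer.** Theorem 6.2 gives two ways to keep $Q$ bounded with $N_1=n$. One is to take $1-\beta_2\asymp1-\beta_1$. The other is to take $\lambda\gtrsim\sigma H^a$, which for $p<2$ diverges as $\epsilon\to0$. Under heavy tails, an unrestricted $\beta_2\ge\beta_1$ and a small fixed stabilizer are thus incompatible with the optimal rate. This gives a worst-case reason to prefer $\beta_1\approx\beta_2$.

**An open question.** Our results concern vector-form Adam with a constant learning rate, and Theorem 6.3 uses the standard averaged output. The hard instances depend on the tuning, use up to $2T+2$ dimensions, and have no uniform smoothness bound. *Does the exponent $(2-p)/(3p-2)$ persist in fixed dimension?*

## Appendix A. Missing Proofs of Section 4

*Proof of Lemma 4.1.* We follow the moment estimates of Pang (2026). The first claim follows from the von Bahr–Esseen and Jensen inequalities, since $\sum_{k<t}\beta^{pk}\le W_t(\beta)$.

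For the second, let $\xi_s=g_s-\nabla F(x_s)$ and $\pi_s=\beta_2^{t-s}/W_t(\beta_2)$. The triangle inequality and subadditivity of $x^{p/2}$ give
$$
\sqrt{v_t}\le G+\Big(\sum_s\pi_s^{p/2}\|\xi_s\|^p\Big)^{1/p}.
$$
Since $\sum_{k<t}\beta_2^{k/2}\le2W_t(\beta_2)$, we have $\sum_s\pi_s^{p/2}\le2H^{1-p/2}$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma 4.2.* Let $r=(1+p)/2\in(1,p)$ and let $U$ be uniform on $(0,1)$. Put $Z=\min\{1,(HU)^{-1/r}\}$, and let $Y=\pm S\sqrt H\,Z$ with an independent uniform sign. The moment bounds follow from
$$
\mathbb EZ^2\le\mathbb EZ^p\le\frac1H\Big(1+\int_1^\infty s^{-p/r}\,ds\Big)\lesssim\frac1H .
$$

Let $k=\min\{t-t_0+1,\lceil H/2\rceil\}$. The $k$ most recent terms of $\underline v_t$ have $\beta_2^{t-s}\ge1/2$. So $\underline v_t\ge\frac12S^2\max_s Z_s^2$, with the maximum taken over those terms.

The minimum of $k$ independent uniforms has mean $1/(k+1)$. Concavity of $x^{1/r}$ therefore gives
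$$
\mathbb E\,\underline v_t^{-1/2}\le\frac{\sqrt2}S\big(1+(H/k)^{1/r}\big).
$$
Sum over $t$, using $r>1$ and $H\le T$. ∎

## Appendix B. Missing Proofs of Section 5

*Proof of Proposition 5.1.* On $\mathbb R^2$, let $F(x)=f(x^{(1)})$. Choose $f$ smooth, nonincreasing and $\epsilon$-Lipschitz, with $|f|\le\Delta$ and $f(s)=-\epsilon s$ for $|s|\le K\delta/2$. By Lemma 3.3, every point with $|x^{(1)}|\le K\delta/4$ has $\|\nabla F(x)\|^{[\rho]}\ge\epsilon$.

Suppose $T<16$. Let the oracle return $0$ or $2\nabla F(x)$ with equal probability. The run stays at the origin with probability at least $2^{-16}$, so the tuning is defeated.

Otherwise, let the oracle return $\nabla F(x)+Ye_2$, with $S=\sigma H^a$ in Lemma 4.2. Then $x_t^{(1)}$ is nondecreasing and $|m_t^{(1)}|\le\epsilon$. Taking $t_0=1$ in that lemma gives
$$
\mathbb Ex_T^{(1)}\le\sum_{t\le T}\mathbb E\min\{D,\ \eta\epsilon/\lambda,\ \eta\epsilon\,\underline v_t^{-1/2}\}\lesssim T\min\Big\{D,\frac{\eta\epsilon}{S+\lambda}\Big\}.
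$$
If $\mathbb Ex_T^{(1)}\le K\delta/8$, then with probability at least $1/2$ all iterates and their averages have first coordinate in $[0,K\delta/4]$. In that case the tuning is defeated. ∎

*Proof of Proposition 5.3.* Write $\beta=\beta_1$ and $\bar\sigma=c_0\sigma$, and work in $\mathbb R^T$. Let $j$ be the index of the last nonzero coordinate of the query $x$, with $j=0$ at the origin. The oracle returns $\nabla F(x)\pm\bar\sigma e_{j+1}$ with a uniform sign. It adds no noise if $j=T$.

**Part 1. The run on the zero function.** Here $g_t=\pm\bar\sigma e_t$ and $v_t=\bar\sigma^2$. Each coordinate keeps its sign, and
$$
|x_t^{(s)}|=\sum_{l=s+1}^t\kappa_l\,\alpha_{l-1}\,\beta^{l-1-s},\qquad
\alpha_t=\min\Big\{\frac{\eta\bar\sigma}{(\bar\sigma+\lambda)W_t(\beta)},\ \frac D{\sqrt{W_t(\beta^2)}}\Big\}.
$$
Put $\alpha=\alpha_T$. Then $\alpha\ge\min\{\eta/(2N),D/\sqrt N\}$, and $\alpha\le\alpha_t\le2\alpha$ for $T/2\le t\le T$.

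Let $k=\lfloor N/3000\rfloor$. For each $i\ge1$ with $s_i:=T-6ki\ge T/2$, divide the *period* $(s_i,s_i+6k]$ into six consecutive *windows* of length $k$. Let $U_i(x)$ be the norm of the coordinates of $x$ indexed by the first window. Let $U_i'(x)$ be the corresponding norm for the third window.

By Chernoff's bound, the sum of the $\kappa_l$ over one window lies in $[k/2,2k]$ except with probability $2e^{-k/6}$. Since $N\ge c_0\log(4T)$, this holds for all windows with probability at least $1/2$. Work on that event, and put $\Lambda=\alpha k^{3/2}/4$. Using $\beta^{2k}\ge1/2$, we obtain:

- If $t\le s_i+2k$, then $U_i'(x_t)=0$.
- If $t\ge s_i+2k$, then $U_i(x_t)\ge\Lambda$.
- If $t\ge s_i+4k$, every third-window coordinate has magnitude at least $\Lambda/\sqrt k$.
- If $t\le s_i+6k$, then $U_i(x_t),U_i'(x_t)\le96\Lambda$. Both vanish for $t\le s_i$.

Let $t$ lie in the sixth window of period $i$. In $\bar x_t$, the last $k$ iterates have weight at least $k/(2N)$. The iterates after $s_i$ have weight at most $24k/N$. With $r=\Lambda k/(6N)$, it follows that
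$$
U_i'(\bar x_t)\ge3r,\qquad U_i(\bar x_t),\ U_i'(\bar x_t)\le13824\,r,\qquad \Lambda\ge18000\,r. \tag{9}
$$

**Part 2. A slope placed at the averages.** Let $A=14000$. Write $x_{>s}$ for the coordinates of $x$ with index above $s$. Define
$$
\Omega_i=\{x:\ 2r\le U_i'(x)\le Ar,\ \ U_i(x)\le Ar,\ \ \|x_{>s_i+6k}\|\le r\},
$$
$$
\Gamma=\{x:\ \text{for every }i,\ \ U_i'(x)\le r\ \text{ or }\ U_i(x)\ge(A+1)r\}.
$$
These sets are at mutual distance at least $r$. So the function equal to $\epsilon U_i'$ on $\Omega_i$ and to $0$ on $\Gamma$ is $A\epsilon$-Lipschitz. Extend it to a nonnegative function by McShane's theorem, and mollify at radius $r/2$ to obtain $F$. Then $F(0)=0=\inf F$.

On the event of Part 1, the $r$-ball about each iterate lies in $\Gamma$. Hence $\nabla F$ vanishes at every iterate, and the run on $F$ equals the run on the zero function.

For $t$ in the sixth window of period $i$, (9) places the $r$-ball about $\bar x_t$ inside $\Omega_i$. Let $w$ be the normalized third-window part of $\bar x_t$. On that ball,
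$$
\langle\nabla U_i',w\rangle\ge\frac{U_i'(\bar x_t)-r}{U_i'(\bar x_t)+r}\ge\frac12 .
$$
So $\langle\nabla F,w\rangle\ge\epsilon/2$ on the ball of radius $r/2$.

The periods cover the last $0.49T$ rounds, and the law of $\tau$ is nondecreasing. Hence $\tau$ lies in a sixth window with probability at least $1/13$. If $\rho r^2\ge8A\epsilon$, Lemma 3.3 gives $\mathrm{Err}\ge\epsilon/52$, and the tuning is defeated. Otherwise,
$$
\delta\gtrsim r\gtrsim\alpha N^{3/2}\gtrsim\min\{\eta\sqrt N,\ DN\}. \qquad ∎
$$

## Appendix C. Missing Proof of Section 6

*Proof of Theorem 6.2.* The proof follows the conversion and FTRL argument of Ahn and Cutkosky (2024) and Pang (2026), with a scale-free stability term as in Orabona and Pál (2018). The dependence on $C$ improves because we truncate this term and sum it over the whole run.

Write $\beta=\beta_1$. Here $N=N_1\ge n\ge2$. Put
$$
h=\frac{\epsilon n}{\lambda+\epsilon\sqrt n},\qquad R_t=h(1-\beta^t)(\sqrt{v_t}+\lambda),\qquad u_t=\frac{M_t}{\max\{\|M_t\|,R_t\}}.
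$$
Then $z_{t+1}=-Du_t$. Lemma 4.1 and $G\le\sigma H^a$ give $\mathbb ER_t\le3\epsilon nQ$.

**Part 1. A one-step inequality.** Let $\phi=1-1/W_t(\beta)=\beta W_{t-1}(\beta)/W_t(\beta)$. Since $\beta_2\ge\beta$, we have
$$
v_t\ge\big(1-1/W_t(\beta_2)\big)v_{t-1}\ge\phi\,v_{t-1}.
$$
As $\phi\le1$, this gives $R_t\ge\beta R_{t-1}$.

The vector $u_t$ attains the maximum in
$$
\Phi_t=\max_{\|u\|\le1}\big\{\langle M_t,u\rangle-\tfrac12R_t\|u\|^2\big\},
$$
and $\|M_t\|-R_t/2\le\Phi_t\le\|M_t\|$. Strong concavity and $R_t\ge\beta R_{t-1}$ give
$$
\Phi_t\le\beta\Phi_{t-1}-\tfrac12\beta R_{t-1}\|u_t-u_{t-1}\|^2+\langle g_t,u_t\rangle .
$$
Let $T_0=\lceil N\rceil\le\min\{2N,T\}$. For $t>T_0$, both $\beta$ and $1-\beta^{t-1}$ are at least $1/2$. Young's inequality and $\|u_t-u_{t-1}\|\le2$ then give
$$
\Phi_t-\beta\Phi_{t-1}\le\langle g_t,u_{t-1}\rangle+2\Sigma_t,\qquad
\Sigma_t=\min\Big\{\|g_t\|,\ \frac{\|g_t\|^2}{h(\sqrt{v_{t-1}}+\lambda)}\Big\}. \tag{10}
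$$

**Part 2. The stability sum.** We show that $\mathbb E\sum_{t>T_0}\Sigma_t\lesssim T\epsilon$.

Let $y_t=\|g_t\|\mathbf 1\{\|g_t\|\le2\epsilon n\}$. Since $G\le\epsilon\sqrt n$ and $\sigma^p=\epsilon^pn^{p-1}$,
$$
\mathbb E(\|g_t\|-y_t)\le2\sigma^p(\epsilon n)^{1-p}=2\epsilon,\qquad
\mathbb Ey_t^2\le2G^2+2\sigma^p(3\epsilon n)^{2-p}\le8\epsilon^2n .
$$
It therefore suffices to bound the sum of
$$
\Sigma_t'=\min\Big\{y_t,\ \frac{y_t^2}{h(\sqrt{v_{t-1}}+\lambda)}\Big\}.
$$
Dropping $v_{t-1}$ gives a first bound, $\mathbb E\sum_t\Sigma'_t\le8T\epsilon^2n/(h\lambda)$.

For a second bound, let $V_t=\sum_{s\le t}\beta_2^{t-s}y_s^2$. We have $v_{t-1}\ge V_{t-1}/H$ and $h\le\sqrt n\le\sqrt H$. Hence
$$
\Sigma_t'\le\frac{\sqrt H}h\cdot\frac{y_t^2}{\max\{y_t,\sqrt{V_{t-1}}\}}\le\frac{\sqrt{2H}}h\cdot\frac{y_t^2}{\sqrt{V_t}}\le\frac{2\sqrt{2H}}h\big(\sqrt{V_t}-\sqrt{\beta_2V_{t-1}}\big).
$$
The differences are nonnegative, and their sum is at most $\sqrt{V_T}+(1-\beta_2)\sum_t\sqrt{V_t}$. Also $\mathbb E\sqrt{V_t}\le\epsilon\sqrt{8nH}$. Therefore
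$$
\mathbb E\sum_t\Sigma_t'\lesssim\frac{\epsilon\sqrt n}h\,H\Big(1+\frac T{N_2}\Big)\lesssim\frac{T\epsilon\sqrt n}h .
$$
The smaller of the two bounds is $\lesssim T\epsilon^2n/\big(h(\lambda+\epsilon\sqrt n)\big)=T\epsilon$.

**Part 3. Conversion.** Integration by parts in $\kappa_t$ gives
$$
\mathbb E[F(x_t)-F(x_{t-1})]=\mathbb E\langle g_t,z_t\rangle
$$
(Zhang and Cutkosky, 2024, Lemma 3.1). Also $\mathbb EF(x_{T_0})\le F(0)+GDT_0$. Hence
$$
\mathbb E\sum_{t>T_0}\langle g_t,u_{t-1}\rangle\le\Delta/D+2NG .
$$

Let $\bar M_t=\sum_{s\le t}\beta^{t-s}\nabla F(x_s)$. Then $\|\bar M_t\|\le NG$, and Lemma 4.1 gives $\mathbb E\|M_t-\bar M_t\|\le2\sigma N^{1/p}\le2\epsilon N$. In particular, $\mathbb E\Phi_{T_0}\le NG+2\epsilon N$. Summing (10) yields
$$
\mathbb E\Big[(1-\beta)\sum_{t>T_0}\Phi_t+\beta\Phi_T\Big]\lesssim\frac\Delta D+NG+T\epsilon .
$$
Moreover, $\mathbb E\|\bar M_t\|\le\mathbb E\Phi_t+2\epsilon nQ+2\epsilon N$. Use this for $t>T_0$ and for the terminal term, and use $\|\bar M_t\|\le NG$ for the other terms. The law of $\tau$ then gives
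$$
\mathbb E\frac{\|\bar M_\tau\|}{W_\tau(\beta)}=\frac1T\,\mathbb E\Big[(1-\beta)\sum_{t\le T}\|\bar M_t\|+\beta\|\bar M_T\|\Big]\lesssim\frac\Delta{DT}+\frac{NG}T+\epsilon\Big(1+\frac{nQ}N\Big).
$$

To bound $\|\nabla F(\bar x_t)\|^{[\rho]}$, take $y=x_{t-J}$ in Definition 3.2, where $\mathbb P(J=j)=\beta^j/W_t(\beta)$ for $0\le j<t$. Given the run, $y$ has mean $\bar x_t$, and $\nabla F(y)$ has mean $\bar M_t/W_t(\beta)$.

The variable $J$ is stochastically dominated by an untruncated geometric variable. Since $\|z_s\|\le D$,
$$
\mathbb E\|y-\bar x_t\|^2\le\mathbb E\|y-x_t\|^2\le D^2\,\mathbb E[J(J+1)]\le2D^2N^2 .
$$
Adding $\rho$ times this bound to the previous display proves the theorem. ∎
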